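# Counting the Spurious Maxima of Differentiable Quantile Function Approximations in Bayesian Optimization of Hybrid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the optimization landscape of quantile acquisition functions for hybrid models. The constrained upper quantile bound (CUQB) method of Lu and Paulson estimates a posterior quantile from $L$ Monte Carlo scenarios, replaces the sort by a differentiable approximation, and calls a local solver. We ask how accurate such an approximation can be before it is forced to have spurious local maxima. We work near a nondegenerate maximizer in $d$ dimensions at which the scenarios cross. Among all continuous functions within $\eta$ of the empirical quantile, we show that the smallest possible number of local maximizers is $(\kappa+o_P(1))(L^2\eta^3)^{-d}$ for $L^{-1}\ll\eta\ll L^{-2/3}$. The constant $\kappa$ is expressed through a Brownian field and is computed in closed form for $d=1$. The count has order $L^d$ when $\eta\asymp 1/L$, and it equals one with probability tending to one exactly when $\eta\gg L^{-2/3}$. We deduce that the soft sort used in CUQB has at least $L^{d-o(1)}$ local maximizers for every regularization strength $\varepsilon=o(L)$. In contrast, kernel smoothing with bandwidth $L^{-1/3}\ll b\ll 1$ leaves a single stationary point, and the exponent $1/3$ is sharp.

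**Keywords:** Bayesian optimization; Hybrid modeling; Quantile functions; Differentiable sorting; Spurious local optima

## 1. Introduction

Many engineering objectives are a known function of the outputs of an expensive simulator or experiment. Bayesian optimization (BO) can exploit this structure by placing a Gaussian process (GP) prior on those outputs [2]. The posterior of the objective is then non-Gaussian, so acquisition functions have to be simulated. The usual practice is to freeze a set of random samples and maximize the resulting deterministic function with a gradient-based solver [3].

Lu and Paulson [1] apply this approach to an upper posterior quantile in their constrained upper quantile bound (CUQB) method. Their regret bounds assume that the exact quantile is maximized globally. Their implementation uses the soft sort of Blondel et al. [4] on $L$ scenarios, followed by local optimization from a few starting points. They support it by showing pointwise convergence as $L\to\infty$ and the soft sort approaches the exact sort. Other differentiable sorts [5, 6] are also designed to approach the exact sort. This suggests a question about all of them: *how many local maxima must a function have if it approximates the empirical quantile to a given accuracy?*

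Earlier work on such landscapes falls into three groups. The first concerns quantiles in stochastic programming. Gaivoronski and Pflug [7] and Peña-Ordieres et al. [8] observe that empirical quantiles have artificial local optima, and they propose smoothing. The convergence result in [8, Theorem 3.5] concerns global optimizers. Hong [9] shows that the gradient of a single order statistic is in general an inconsistent estimate of the quantile gradient.

The second group counts the local optima of an unsmoothed objective. Counts of order $L^d$ are known for least median of squares regression [10, 11], and Clarkson [12] gives an upper bound of this order for affine scenarios. Smooth sample averages inherit the critical point structure of their limit under regularity conditions [13], whereas Wang et al. [14] recently showed that nonsmooth ones need not. These results do not say how many optima survive a perturbation of a given size.

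The third group concerns statistical rates. Our scaling limit is of the kind found in the cube-root asymptotics of Kim and Pollard [15], which describe a global optimizer. Horowitz [16] showed that smoothing can improve its rate, and Mammen [17] counted the modes of kernel density estimates.

In this paper, we answer the question above with a sharp asymptotic law for nonlinear composite functions in any fixed dimension. The law ranges over all continuous approximations, so its lower bound applies to every differentiable sort. We use it to show that soft sorting retains nearly $L^d$ local maxima, and to determine the bandwidth exponent at which kernel smoothing removes them. We are not aware of an earlier result giving this count or either threshold. The proofs borrow the notion of a persistent peak from computational topology [18, 19]. The one-dimensional constant rests on known properties of the peaks of Brownian motion [21, 22, 23].

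Section 2 describes the acquisition problem, and Section 3 recalls kernel smoothing. Section 4 states the results, Section 5 applies them to model calibration, and Section 6 concludes.

## 2. Quantile Acquisition Functions for Composite Models

### 2.1. Problem formulation

Fix one BO iteration. The objective is $g(x,h(x))$, where $g$ is known and the black-box output $h(x)\in\mathbb R^m$ has posterior $\mathcal N(\mu(x),C(x)C(x)^\top)$. With $Z\sim\mathcal N(0,I_m)$, define
$$Y(x,z)=g(x,\mu(x)+C(x)z),\qquad F(x,c)=\Pr\{Y(x,Z)\le c\}.$$
Let $Q(x,a)=\inf\{c:F(x,c)\ge a\}$. For a fixed $p\in(0,1)$, the acquisition function is $u(x)=Q(x,p)$, to be maximized over $\mathcal X\subset\mathbb R^d$. This is also the constrained subproblem of CUQB near a point where its constraints hold strictly.

Draw independent copies $Z_1,\dots,Z_L$ of $Z$. We call the functions $Y(\cdot,Z_l)$ *scenarios* and write $Y_{(1)}(x)\le\dots\le Y_{(L)}(x)$ for their sorted values. The empirical quantile is
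$$\hat u_L(x)=Y_{(j)}(x),\qquad j=\lceil pL\rceil .$$

### 2.2. The soft sort approximation

For $\theta\in\mathbb R^L$ and $\varepsilon>0$, the ascending soft sort $s_\varepsilon(\theta)$ is the Euclidean projection of $(1,\dots,L)/\varepsilon$ onto the convex hull of the permutations of $\theta$. By [4, Propositions 2 and 3], it is a nondecreasing vector with
$$[s_\varepsilon(\theta)]_i=i/\varepsilon-v_i, \tag{1}$$
where $v$ is the nondecreasing least squares fit to $(i/\varepsilon-\theta_{(i)})_{i=1}^L$. The implementation in [1] uses
$$\hat u_{L,\varepsilon}(x)=\big[s_\varepsilon\big(Y(x,Z_1),\dots,Y(x,Z_L)\big)\big]_j .$$

### 2.3. Challenges with soft sorting

The gradient of $\hat u_L$ is that of a single scenario, and it jumps whenever another scenario takes rank $j$. Soft sorting need not remove these jumps. As noted in [4], it equals the exact sort for small $\varepsilon$. By (1), this happens when all adjacent gaps in $\theta$ are at most $1/\varepsilon$, which is $10$ for the default in [1]. Its regularization thus acts on large gaps, whereas the jumps occur at ties.

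## 3. The Kernel-Smoothed Quantile

An alternative is to smooth the empirical distribution function before inverting it. This estimator is classical [24] and was used for optimization in [8]. Let $\Gamma$ be a $C^\infty$ distribution function whose density is even and supported in $[-1,1]$. For a bandwidth $b>0$, set
$$\tilde F(x,c)=\frac1L\sum_{l=1}^L\Gamma\Big(\frac{c-Y(x,Z_l)}{b}\Big),\qquad \tilde u_{L,b}(x)=\min\{c:\tilde F(x,c)\ge p\}.$$
The support condition gives $|\tilde u_{L,b}-\hat u_L|\le b$, so the value can be found by bisection at a cost of $O(L)$ per step. Where $\partial_c\tilde F>0$, the gradient $-\nabla_x\tilde F/\partial_c\tilde F$ is a weighted average of scenario gradients.

## 4. Theoretical Analysis

All limits are taken as $L\to\infty$ with the posterior, $p$ and $d$ fixed. The parameters $\eta$, $\varepsilon$ and $b$ may depend on $L$. We write "w.h.p." for "with probability tending to one". Proofs are given in Appendix A.

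### 4.1. Performance metrics

**Definition 1 (Unavoidable local maxima).** For a continuous $w$ on $\mathcal X$, let $M(w,\eta)$ be the smallest number of local maximizers, strict or not, of a continuous function $v$ on $\mathcal X$ with $\|v-w\|_\infty<\eta$. We write $M_L(\eta)=M(\hat u_L,\eta)$.

This number is nonincreasing in $\eta$. We compute it by counting peaks of a given depth.

**Definition 2 (Islands).** A *$\tau$-island* of a continuous function $w$ on a closed convex set $D$ is a connected component $I$ of $\{x\in D:w(x)>c\}$, for some $c$, such that $\max_I w=c+\tau$. The maximizers of $w$ on $I$ are its *summits*. We let $N(w,D,\tau)$ count all $\tau$-islands, and $N^\circ(w,D,\tau)$ count those contained in the interior of $D$.

### 4.2. Required assumptions

Let $\mathcal P$ be the class of $C^\infty$ functions of $(x,z)$ whose partial derivatives of each order are bounded by a polynomial in $|z|$, uniformly for $x$ in a neighborhood of $\mathcal X$. The first two assumptions are imposed on that neighborhood.

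**Assumption 1.** $Y\in\mathcal P$, and $Y(x,Z)$ has no atoms.

**Assumption 2.** There is $\delta_0>0$ such that $|\nabla_zY(x,z)|\ge\delta_0$ whenever $|Y(x,z)-u(x)|\le\delta_0$.

These assumptions make $u$ smooth (Appendix A.1). They do not require $g$ to be Lipschitz.

**Assumption 3.** $\mathcal X$ is a closed cube on which $\nabla^2u\preceq-\lambda I$ for some $\lambda>0$, and $u$ has an interior maximizer $x^\star$.

This holds on a small cube around any nondegenerate interior local maximizer. We write $H=-\nabla^2u(x^\star)$.

**Assumption 4.** The vectors $\nabla_xY(x^\star,z)$ with $Y(x^\star,z)=u(x^\star)$ span $\mathbb R^d$.

Assumption 4 says that scenarios cross in every direction. Let $f_\star$ be the density of $Y(x^\star,Z)$ at $u(x^\star)$. Let $V$ have the law of $\nabla_xY(x^\star,Z)$ given $Y(x^\star,Z)=u(x^\star)$, defined through the coarea formula. Then
$$\|y\|_V=\mathbb E|V\cdot y|/f_\star$$
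is a norm. All results below are under Assumptions 1–4.

### 4.3. Number of unavoidable local maxima

The first step is deterministic. It is a version of persistence stability and simplification [18, 19].

**Lemma 1.** *For every continuous $w$, we have $M(w,\eta)=N(w,\mathcal X,2\eta)$.*

Next, we show that the Monte Carlo error has square-root increments.

**Lemma 2.** *There are continuous random fields $e_L$ such that $\hat u_L=u+e_L$ on $\mathcal X$ w.h.p. and, for every $q\ge2$, their $L^q$ norms satisfy*
$$\|e_L(x)\|_q\le K_qL^{-1/2},\qquad \|e_L(x')-e_L(x)\|_q\le K_q\sqrt{|x'-x|/L}.$$

Lemma 2 identifies three scales:
$$k=L\eta,\qquad \ell=L\eta^2,\qquad \omega=k\ell=L^2\eta^3 .$$
A tolerance $\eta$ corresponds to about $k$ ranks, and the error changes by about $\eta$ over a distance $\ell$. The trend $u$ is equally flat only within a distance of order $1/k$ from $x^\star$. That region contains about $\omega^{-d}$ cells of side $\ell$. The next two lemmas make this picture precise.

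**Lemma 3.** *Suppose $k\to\infty$, $\ell\to0$, and $x_L\to x^\star$ is deterministic. Then $\eta^{-1}[e_L(x_L+\ell y)-e_L(x_L)]$ converges in law, uniformly on compact sets of $y$, to the continuous centered Gaussian field $B$ with*
$$B(0)=0,\qquad \operatorname{Var}(B(y)-B(y'))=\|y-y'\|_V .$$

The limit is an anisotropic version of Lévy's Brownian field [25].

**Lemma 4.** *Suppose $\eta\to0$, and let $\rho_0=\max\{1/k,\sqrt{2\eta/\lambda}\}$. The expected number of $2\eta$-islands of $u+e_L$ is at most $K(1+\omega^{-d})$. For $\rho\ge\rho_0$, the expected number with a summit farther than $\rho$ from $x^\star$ is at most $K\omega^{-d}/(k\rho)$.*

Let $B_\theta(y)=B(y)+\theta\cdot y$. Define $\iota(\theta,\tau)$ as the expected number of bounded $\tau$-islands of $B_\theta$ on $\mathbb R^d$ whose lexicographically first summit lies in $[0,1)^d$. We can now state the main result.

**Theorem 1.**

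*(a) If $L\eta\to\infty$ and $L^{2/3}\eta\to0$, then, in probability,*
$$(L^2\eta^3)^d\,M_L(\eta)\longrightarrow\kappa=\frac1{\det H}\int_{\mathbb R^d}\iota(\theta,2)\,d\theta\in(0,\infty).$$
*For $d=1$,*
$$\kappa=\frac{\pi^2(\mathbb E|V|)^2}{48f_\star^2H}. \tag{2}$$

*(b) If $\eta=O(1/L)$, then $M_L(\eta)/L^d$ is bounded away from zero in probability. If $\eta\asymp1/L$, it is also bounded in probability.*

*(c) $\Pr\{M_L(\eta)=1\}\to1$ if and only if $L^{2/3}\eta\to\infty$.*

Table 1 summarizes Theorem 1 and Lemma 4. The threshold $L^{-2/3}$ is smaller than the Monte Carlo error $L^{-1/2}$. The spurious maxima can therefore be removed without changing the leading term of the error.

**Table 1.** Fewest local maximizers of an $\eta$-accurate approximation of $\hat u_L$.

| Tolerance | $M_L(\eta)$ |
|---|---|
| $\eta\asymp L^{-1}$ | order $L^d$ |
| $L^{-1}\ll\eta\ll L^{-2/3}$ | $(\kappa+o_P(1))(L^2\eta^3)^{-d}$ |
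| $\eta\asymp L^{-2/3}$ | $O_P(1)$, and at least $2$ with nonvanishing probability |
| $\eta\gg L^{-2/3}$ | $1$ w.h.p. |

For very accurate approximations, the set of local maximizers does not even shrink to $x^\star$.

**Corollary 1.** *Let $\eta=O(1/L)$, and let $\rho_L\to0$ arbitrarily slowly. Then w.h.p. every continuous $v$ with $\|v-\hat u_L\|_\infty<\eta$ has a local maximizer farther than $\rho_L$ from $x^\star$.*

### 4.4. Local maxima of the soft sort

We next locate the soft sort in Table 1.

**Theorem 2.** *There is a constant $K$ such that w.h.p. the following hold simultaneously for all $\varepsilon>0$.*

*(a) If $\varepsilon\le L/(K\log L)$, then $\hat u_{L,\varepsilon}=\hat u_L$ on $\mathcal X$.*

*(b) If $\varepsilon\le L/K$, then $\|\hat u_{L,\varepsilon}-\hat u_L\|_\infty\le K\log L/L$, and $\hat u_{L,\varepsilon}$ has at least $K^{-1}(L/\log^3L)^d$ local maximizers.*

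*(c) $\hat u_{L,\varepsilon}(x)$ is within $L/\varepsilon$ of the sample mean $L^{-1}\sum_lY(x,Z_l)$.*

Part (c) rules out stronger regularization as a general remedy. Suppose $\varepsilon\ge\gamma L$ along a subsequence and $u(x)\ne\mathbb EY(x,Z)$ at some $x$. Multiplying $g$ by any constant larger than $1/(\gamma|u(x)-\mathbb EY(x,Z)|)$ makes the soft quantile inconsistent at $x$. A schedule that is consistent for all rescalings of $g$ must then have $\varepsilon=o(L)$, so part (b) applies to it.

### 4.5. Removing the spurious maxima

A point of $\mathcal X$ is *stationary* if no feasible direction has a positive directional derivative.

**Theorem 3.** *Let $b\to0$ with $b\ge\log L/L$.*

*(a) If $Lb^3\to\infty$, then w.h.p. $\tilde u_{L,b}$ is smooth and has exactly one stationary point $\tilde x$, which is its global maximizer. Moreover,*
$$|\tilde x-x^\star|=O_P\big((Lb)^{-1/2}+b^2\big).$$

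*(b) W.h.p., $\|\tilde u_{L,b}-\hat u_L\|_\infty\le K\big(b^2+\sqrt{b\log L/L}\big)$.*

*(c) If $Lb^3\log^3L\to0$, then w.h.p. $\tilde u_{L,b}$ has at least $K^{-1}(Lb^3\log^3L)^{-d/2}$ local maximizers.*

The critical bandwidth exponent is thus $1/3$ in every dimension. The choice $b=(\log L/L)^{1/3}$ gives an explicit smooth function with one stationary point that lies within $O((\log L/L)^{2/3})$ of $\hat u_L$. By Theorem 1(c), no construction can improve this accuracy by more than the logarithmic factor. The choice $b=L^{-1/5}$ locates $x^\star$ to within $O_P(L^{-2/5})$.

## 5. Application and Discussion

Consider model calibration, where $g(x,h)=-|h-h^\dagger|^2$ for observed data $h^\dagger$, as in the environmental example of [1]. Suppose $\mu$ and $C$ are smooth and $C$ is invertible. For independent GP outputs with noisy data, this holds for squared exponential kernels, and for Matérn kernels away from the data points.

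Write $\zeta=C^{-1}(\mu-h^\dagger)$ and $r=C(z+\zeta)$, so that $Y=-|r|^2$. Assumption 1 is immediate. Assumption 2 holds because $u<0$ and $|\nabla_zY|=2|C^\top r|$. The derivative in a direction $y$ is
$$\partial_yY=-2r^\top(\partial_yC)C^{-1}r-2r^\top C\,\partial_y\zeta .$$
If this vanishes on the sphere $|r|^2=-u(x^\star)$, then so does its odd part, which gives $\partial_y\zeta=0$. Our results therefore apply near every nondegenerate interior maximizer at which the Jacobian of $\zeta$ has rank $d$.

For an explicit instance, take $d=m=1$ and $Y=-(x+z)^2$. Define $a$ by $\Pr\{|Z|\le a\}=1-p$, and let $\varphi$ be the standard normal density. Then $x^\star=0$, $H=2a^2$, $|V|=2a$ and $f_\star=\varphi(a)/a$, so
$$M_L(\eta)=(1+o_P(1))\,\frac{\pi^3a^2e^{a^2}}{12\,L^2\eta^3}\qquad\text{for } L^{-1}\ll\eta\ll L^{-2/3}.$$
Every scenario in this example is strongly concave.

Some crossing assumption is necessary. If $m=1$ and $g$ is increasing in $h$, the scenarios keep their order and $\hat u_L$ is a single smooth scenario.

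## 6. Conclusions

We have determined how many local maxima an approximation of the empirical quantile must have. Approximations much more accurate than $L^{-2/3}$ have a diverging number of them, even where the true acquisition function is strongly concave. Soft sorting with $\varepsilon=o(L)$ lies well inside this regime, while kernel smoothing with a suitable bandwidth leaves one stationary point.

Three questions remain. First, the results are asymptotic and concern the landscape at one iteration. They do not quantify the effect at the default $L=50$ of [1] or the effect on regret, since a line search may step over shallow peaks. Second, we have no closed form for $\kappa$ when $d\ge2$. Third, the count is open when constraints are active or when scenarios cross in only some directions.

## Appendix A. Proofs for Theoretical Results in Section 4

Throughout, $L$ is large and $K$ denotes a constant independent of $L,\eta,\varepsilon,b$ that may change from line to line. We write $\operatorname{osc}_Ew=\sup_Ew-\inf_Ew$. Fix a polynomial $\Lambda(z)\ge1+|z|^2$ that bounds $|Y|$ and its $x$-derivatives up to order three.

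### A.1. Preliminary estimates

**Smoothness.** The law of $Y(x,Z)$ has connected support and depends continuously on $x$. Hence $u$ is continuous and the band $\mathcal B=\{(x,c):|c-u(x)|<\delta_0\}$ is open. For $\phi\in\mathcal P$, let
$$F_\phi(x,c)=\mathbb E[\phi(x,Z);\,Y(x,Z)\le c].$$
This function is continuous because $Y(x,Z)$ has no atoms.

Choose a smooth $\chi$ with $\chi(s)=1/s$ for $s\ge\delta_0^2$. Put $G=\chi(|\nabla_zY|^2)\nabla_zY$ and $T\phi=\phi\,z\cdot G-\operatorname{div}_z(\phi G)\in\mathcal P$. For smooth $\psi$ with $\psi'$ supported in the band, Gaussian integration by parts gives $\mathbb E[\phi\,\psi'(Y)]=\mathbb E[\psi(Y)\,T\phi]$. Letting $\psi$ approach an indicator yields, on $\mathcal B$,
$$\partial_cF_\phi=-F_{T\phi},\qquad \partial_{x_i}F_\phi=F_{\partial_{x_i}\phi}+F_{T(\phi\,\partial_{x_i}Y)} .$$
By induction, every $F_\phi$ is smooth on $\mathcal B$.

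By the coarea formula, $f_\phi:=\partial_cF_\phi=\int\phi\,d\nu_{x,c}$. Here $\nu_{x,c}$ is surface measure on $\{z:Y(x,z)=c\}$, weighted by the Gaussian density divided by $|\nabla_zY|$. The level set at $c=u(x)$ is nonempty, so the density $f_1$ is positive there. By the implicit function theorem, we can fix $\delta>0$ such that $[p-3\delta,p+3\delta]\subset(0,1)$ and $Q$ is smooth on $\mathcal X\times[p-3\delta,p+3\delta]$, with $|Q-u|\le\delta_0/4$.

**Crossing bound.** For $x\in\mathcal X$, $|c-u(x)|\le\delta_0/2$, $r>0$ and integer $q\ge0$,
$$\mathbb E\big[\Lambda^q;\,|Y(x,Z)-c|\le r\Lambda\big]\le K_qr. \tag{A.1}$$
Indeed, local boundedness of $f_{\Lambda^q}$ gives $\mathbb E[\Lambda^q;|Y-c|\le r]\le K_qr$. The event $2^i\le\Lambda<2^{i+1}$ therefore contributes at most $4^{-i}K_{q+2}2^{i+1}r$ to (A.1). Summing over $i\ge0$ proves the bound.

**Crossing rate.** If $(x,c)\to(x^\star,u(x^\star))$, $\ell\to0$ and $c'-c=o(\ell)$, then for fixed $y$,
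$$\ell^{-1}\Pr\big(\{Y(x,Z)\le c\}\,\triangle\,\{Y(x+\ell y,Z)\le c'\}\big)\to f_\star^2\|y\|_V. \tag{A.2}$$
The event implies $|Y(x,Z)-c|\le K\ell\Lambda$. By (A.1), its part with $|Z|>R$ contributes $O(R^{-2})$ to the left side. On $|Z|\le R$, put $S=(Y(x,Z)-c)/\ell$. The event is then
$$\{S\le0\}\,\triangle\,\{S\le-y\cdot\nabla_xY(x^\star,Z)+o(1)\},$$
with a uniform error term. By continuity of each $f_\phi$, the measure $\ell^{-1}\operatorname{Law}(Z,S)$ converges vaguely to the product of $\nu_{x^\star,u(x^\star)}$ and Lebesgue measure. Integrating over $S$ and letting $R\to\infty$ gives $f_\star\mathbb E|V\cdot y|$, as claimed.

**Covering bound.** Suppose a continuous field $X$ on the unit cube satisfies $\|X(y)-X(y')\|_q\le K_q|y-y'|^{1/2}$ for all $q$. Kolmogorov's continuity criterion gives $\|\operatorname{osc}_DX\|_q\le K_q'\sqrt r$ on every subcube $D$ of side $r$.

Fix $\epsilon>0$. The probability that some dyadic cube of side $2^{-s}$ has oscillation at least $\epsilon$ is at most $K2^{sd-sq/2}$. Let $n_\epsilon(X)$ be the number of cubes in the coarsest dyadic grid on which all oscillations are below $\epsilon$. Taking $q>6d$ gives
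$$\mathbb E\,n_\epsilon(X)^2\le K, \tag{A.3}$$
where $K$ depends only on $\epsilon$, $d$ and the $K_q$.

### A.2. Proof of Lemma 1

We first record some properties of islands on cubes. Distinct $\tau$-islands are disjoint. If two of them at levels $c\le c'$ meet, the second lies in the first, so $c'+\tau\le c+\tau$ and they coincide. Also, $w=c$ on the relative boundary of an island at level $c$.

**(I1)** A convex set that contains a summit and has $\operatorname{osc}w<\tau$ lies in that summit's island. The size of any cover of a region by such sets therefore bounds the number of islands with a summit in it.

**(I2)** Let $\|w'-w\|_\infty<\epsilon$, and let $I$ be a $\tau$-island of $w$ at level $c$. The maximum of $w'$ on $\bar I$ exceeds $c+\tau-\epsilon$, while $w'<c+\epsilon$ on the relative boundary. Thus $I$ contains a local maximizer of $w'$ if $2\epsilon\le\tau$. It contains a $\tau'$-island of $w'$ if $0<\tau'\le\tau-2\epsilon$.

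**(I3)** A $\tau$-island with a summit in a subcube $D$ contains a $\tau$-island of $w|_D$. Conversely, a $\tau$-island of $w|_D$ in the interior of $D$ is a $\tau$-island of $w$.

**(I4)** If $\partial D$ is covered by $n$ convex subsets of $D$ with $\operatorname{osc}w<\epsilon<\tau$, then
$$N(w,D,\tau)\le N^\circ(w,D,\tau-\epsilon)+n.$$
Indeed, each $\tau$-island contains a $(\tau-\epsilon)$-island with the same maximum. If the latter meets $\partial D$, the former contains one of the $n$ sets.

Property (I2) gives $M(w,\eta)\ge N(w,\mathcal X,2\eta)$. For the converse we adapt grayscale reconstruction [20]. Choose one summit from each $2\eta$-island, and call this finite set $S$.

For any $x$, the component of $\{w>w(x)-2\eta\}$ containing $x$ contains a $2\eta$-island, namely the one around its maximizer. Hence $x$ is joined to $S$ by a path on which $w>w(x)-2\eta$. By compactness, there is $\epsilon>0$ such that every $x$ has such a path with $w\ge w(x)-2\eta+\epsilon$.

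Take a fine triangulation whose vertices include $S$. At each vertex $a$, define
$$v_0(a)=\max_\gamma\Big(\min_{a'\in\gamma}w(a')-\epsilon'|\gamma|\Big),$$
where $\gamma$ ranges over edge paths from $a$ to $S$, the minimum is over the vertices of $\gamma$, and $|\gamma|$ counts edges. For a fine enough mesh and then a small enough $\epsilon'>0$, we have $w-2\eta+\epsilon/4\le v_0\le w$ at all vertices. If $a\notin S$, then $v_0$ is larger by at least $\epsilon'$ at the next vertex of an optimal path.

Add $\eta-\epsilon/8$ to the values, perturb them slightly to make them distinct, and interpolate linearly. The resulting function is strictly within $\eta$ of $w$. Its local maximizers are vertices, and they all lie in $S$. $\square$

### A.3. Proof of Lemma 2

The variables $U_l(x)=F(x,Y(x,Z_l))$ are uniform, and $\hat p(x)=F(x,\hat u_L(x))$ is their $j$th order statistic. Thus $\|\hat p(x)-p\|_q\le KL^{-1/2}$ and $\Pr\{|\hat p(x)-p|>\delta\}\le 2e^{-L/K}$.

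Let $\bar p$ be $\hat p$ clipped to $[p-\delta,p+\delta]$, and define $e_L(x)=Q(x,\bar p(x))-u(x)$. With $r=|x'-x|$, smoothness of $Q$ gives
$$e_L(x')-e_L(x)=Q(x',\bar p(x'))-Q(x',\bar p(x))+O\big(r|\bar p(x)-p|\big). \tag{A.4}$$
It suffices to prove
$$\|\bar p(x')-\bar p(x)\|_q\le K\sqrt{r/L}. \tag{A.5}$$
The moment bounds then follow from (A.4). Kolmogorov's criterion also gives $\|\bar p-p\|_\infty=O_P(L^{-1/2})$, so w.h.p. no clipping occurs and $\hat u_L=u+e_L$.

*Case $r\le1/L$.* Along $x_t=x+t(x'-x)$, the function $\bar p$ is Lipschitz. For fixed $t$, almost surely a unique sample $Z_*$ has rank $j$, and
$$\Big|\frac{d}{dt}\bar p(x_t)\Big|\le Kr\Lambda(Z_*)\,\mathbb I\{|\hat p(x_t)-p|\le\delta\}.$$
Given $\hat u_L(x_t)=c$, the sample $Z_*$ has the law of $Z$ given $Y(x_t,Z)=c$. The conditional mean of $\Lambda^q$ is $f_{\Lambda^q}/f_1$, which is bounded on the indicated event. Minkowski's inequality bounds the left side of (A.5) by $Kr\le K\sqrt{r/L}$.

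*Case $r>1/L$.* The event $|\hat p(x)-p|>\delta$ contributes an exponentially small amount. Condition on $\hat p(x)=a\in[p-\delta,p+\delta]$ and on which samples lie above and below rank $j$. These samples are then independent, with the law of $Z$ conditioned on $U(x)>a$ or $U(x)<a$, respectively. For $a+t\in(0,1)$, let
$$\pi_+=\Pr\{U(x)>a,\ U(x')\le a+t\},\qquad \pi_-=\Pr\{U(x)\le a,\ U(x')>a+t\}.$$
Uniformity gives $\pi_+-\pi_-=t$. Since $Q$ is Lipschitz, (A.1) gives $\min(\pi_+,\pi_-)\le Kr$. Counting the samples that change sides, we obtain
$$\{\hat p(x')\le a+t\}=\{S_+-S_-\ge S_0\}. \tag{A.6}$$
Here $S_+\sim\operatorname{Bin}(L-j,\pi_+/(1-a))$ and $S_-\sim\operatorname{Bin}(j-1,\pi_-/a)$ are independent, and $S_0\in\{0,1\}$ accounts for the sample of rank $j$.

Put $\beta=|a-p|+1/L$, $n_+=(L-j)/(1-a)$ and $n_-=(j-1)/a$. Then $n_\pm\asymp L$ and $n_\pm=L(1+O(\beta))$. With the sign chosen as that of $t$,
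$$\mathbb E(S_+-S_-)=n_\pm t+O(L\beta r),\qquad \operatorname{Var}(S_+-S_-)\le KL(r+|t|). \tag{A.7}$$
For $t\ge K\beta r$, Bernstein's inequality now gives
$$\Pr\{|\hat p(x')-a|>t\mid \hat p(x)=a\}\le2\exp\Big(-\frac{Lt^2}{K(r+t)}\Big).$$
The conditional $L^q$ norm of the increment is therefore at most $K(\beta r+\sqrt{r/L}+1/L)$. Since $\|\beta\|_q\le KL^{-1/2}$ and $1/L<r\le K$, (A.5) follows. $\square$

### A.4. Proof of Lemma 3

Lemma 2 gives tightness. For the finite-dimensional laws, fix nonzero points $y_i$ and real numbers $t_i$. It suffices to work conditionally on $\hat p(x_L)=a$, for an arbitrary deterministic sequence $a=p+O(L^{-1/2})$.

Apply (A.6) with $x=x_L$, $x'=x_L+\ell y_i$ and $t=\eta t_i$. Let $X_i$ be the corresponding value of $(S_+-S_-)/k$. Since $k=L\eta$ and $k^2=L\ell$, (A.7) gives $\mathbb EX_i=t_i+O(L^{-1/2}+\sqrt\ell)\to t_i$.

Define the events
$$A_i=\{U(x_L)\le a\}\,\triangle\,\{U(x_L+\ell y_i)\le a+\eta t_i\}.$$
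Because $\nabla_xQ(x^\star,p)=0$ and $\eta=\ell/k$, we have $Q(x_L+\ell y_i,a+\eta t_i)-Q(x_L,a)=o(\ell)$. Thus (A.2) applies to $A_i$ and to $A_i\triangle A_{i'}$. Summing covariances over the two groups of samples gives
$$\operatorname{Cov}(X_i,X_{i'})=\frac{\Pr(A_i\cap A_{i'})}{\ell}+o(1)\to\frac{f_\star^2}{2}\big(\|y_i\|_V+\|y_{i'}\|_V-\|y_i-y_{i'}\|_V\big).$$
The independent summands are bounded by $1/k\to0$. By the Lindeberg theorem, $(X_i)$ converges in law to $(t_i+f_\star B(y_i))$.

By (A.6) and the symmetry of $B$, the field $\eta^{-1}[\hat p(x_L+\ell y)-\hat p(x_L)]$ converges to $f_\star B$ in finite-dimensional law. Finally, use (A.4) with $\partial_aQ(x^\star,p)=1/f_\star$. The remainder there, divided by $\eta$, is $O_P(\sqrt\ell)$. $\square$

### A.5. Proof of Lemma 4

Write $w_L=u+e_L$. By Lemma 2 and Kolmogorov's criterion, every set $E\subset\mathcal X$ of diameter at most $r$ satisfies
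$$\Pr\{\operatorname{osc}_Ee_L\ge\eta\}\le K_q(r/\ell)^q\quad\text{for all } q\ge1. \tag{A.8}$$

Fix $\rho\ge\rho_0$ and let $r=\eta/\rho$. Then $r/\ell=1/(k\rho)\le1$ and $r\le\lambda\rho/2$. Cover $\{x\in\mathcal X:|x-x^\star|\le2\rho\}$ by at most $K(\rho^2/\eta)^d$ subcubes of side $r$. On each of them $|\nabla u|\le K\rho$, so (A.3) applies to $w_L/\eta$ after rescaling to the unit cube. By (I1), the number of islands with a summit in a given cube has a bounded second moment. Taking $\rho=\rho_0$ bounds the expected number of islands with a summit within $\rho_0$ of $x^\star$ by
$$K(\rho_0^2/\eta)^d\le K(1+\omega^{-d}).$$

Now let $\rho<|x-x^\star|\le2\rho$, and move from $x$ toward $x^\star$ by $r'=2r/\lambda\le\rho$. By strong concavity, $u$ is nondecreasing along this segment and gains at least $\lambda\rho r'/2=\eta$. If $\operatorname{osc}e_L<\eta$ on the segment, then $w_L$ stays above $w_L(x)-\eta$ and ends above $w_L(x)$. In that case $x$ is not a summit.

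A cube can therefore contain a summit from this shell only if $\operatorname{osc}e_L\ge\eta$ on its $r'$-neighborhood. Use (A.8) with $q=4d+2$ and the Cauchy–Schwarz inequality. The expected number of islands with a summit in the shell is at most
$$K(\rho^2/\eta)^d(k\rho)^{-2d-1}=K\omega^{-d}/(k\rho).$$
Summing over the radii $\rho,2\rho,4\rho,\dots$ proves the second claim. Adding its value at $\rho_0$ to the previous bound proves the first. $\square$

### A.6. Proof of Theorem 1 and Corollary 1

By Lemmas 1 and 2, we may replace $M_L(\eta)$ by $N_L=N(w_L,\mathcal X,2\eta)$.

**Step 1: islands of the limit field.** By (A.3) and (I1), $\iota(\theta,\tau)$ is finite and locally bounded in $\theta$. For $n\in\mathbb Z^d$, the covariance of $B(n+y)-B(n)$ and $B(y')$ equals
$$\frac1{2f_\star}\mathbb E\big[|V\cdot(n+y)|-|V\cdot n|-|V\cdot(n+y-y')|+|V\cdot(n-y')|\big].$$
The integrand is bounded by $2|V||y|$. For $V\ne0$, it vanishes outside the slab $|V\cdot n|\le|V|(|y|+|y'|)$, which has density zero in $\mathbb Z^d$. The absolute covariances thus average to zero over large cubes. By the standard criterion for stationary Gaussian systems, the increments of $B$ are ergodic under $\mathbb Z^d$.

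With $D_R=[0,R]^d$ and integer $R\to\infty$, the mean ergodic theorem gives
$$R^{-d}N^\circ(B_\theta,D_R,\tau)\to\iota(\theta,\tau)\quad\text{in mean}. \tag{A.9}$$
To see this, bound $N^\circ$ above by the number of bounded islands whose first summit lies in $[0,R)^d$. Bound it below by the number of those with diameter less than $R_0$ and first summit in $[R_0,R-R_0)^d$. Then let $R\to\infty$, followed by $R_0\to\infty$.

The fields $B(a^2\,\cdot)/a$ and $B$ have the same law, so $\iota(\theta,a\tau)=a^{-2d}\iota(a\theta,\tau)$. Consequently,
$$\int_{\mathbb R^d}\iota(-H\xi,\tau)\,d\xi=(2/\tau)^{3d}\kappa. \tag{A.10}$$

**Step 2: positivity.** By the triangle inequality, the covariance $\Sigma$ of $B$ satisfies $0\le\Sigma(y,y')\le\min(\|y\|_V,\|y'\|_V)$. Let $\psi_1(y)$ be the average of $\Sigma(y,y')$ over $|y'|=1$. This function is bounded, and it is positive on the unit sphere.

Choose $\epsilon$ small and then $|y_0|>1$ large. The function $\psi=\epsilon\Sigma(\cdot,y_0)-\psi_1$ then vanishes at $0$, is negative on the unit sphere, and is positive at $y_0$. All multiples of $\psi$ lie in the Cameron–Martin space of $B$, and hence in the support of its law on compact sets. For any continuous deterministic $\phi$, the field $X=B+\phi$ therefore satisfies
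$$\min\{X(0),X(y_0)\}>2+\max_{|y|=1}X(y) \tag{A.11}$$
with positive probability. This forces a $2$-island inside the unit ball. Thus $\iota(\theta,2)>0$ for every $\theta$, and $\kappa>0$.

**Step 3: the limit in (a).** Fix $A>1$, $\epsilon\in(0,1)$ and an integer $R$. Tile space by cubes of side $R\ell$. For $\xi\in\mathbb R^d$, let $x_L+\ell D_R$ be the tile containing $x^\star+\xi/k$, and put
$$W_L^\xi(y)=\eta^{-1}\big[w_L(x_L+\ell y)-w_L(x_L)\big].$$
In the variable $\xi$, the tiles have side $R\omega\to0$. Property (I3) gives
$$\int_{|\xi|\le A}\frac{N^\circ(W_L^\xi,D_R,2)}{R^d}\,d\xi\ \le\ \omega^dN_L\ \le\int_{|\xi|\le A+1}\frac{N(W_L^\xi,D_R,2)}{R^d}\,d\xi+\omega^dN_{\rm far}, \tag{A.12}$$
where $N_{\rm far}$ counts islands with a summit farther than $A/k$ from $x^\star$. Since $\omega\to0$, we eventually have $\rho_0=1/k$. Lemma 4 then gives $\mathbb E[\omega^dN_{\rm far}]\le K/A$.

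For fixed $\xi$, we have $k\nabla u(x_L)\to\theta:=-H\xi$ and $\ell^2/\eta=\omega\to0$. By Lemma 3, $W_L^\xi$ converges in law to $B_\theta$. Take a coupling in which this convergence is almost surely uniform on $D_R$. By (I2) and (I4), eventually
$$N^\circ(B_\theta,D_R,2+\epsilon)\le N^\circ(W_L^\xi,D_R,2)\le N(W_L^\xi,D_R,2)\le N^\circ(B_\theta,D_R,2-2\epsilon)+n_R .$$
Here $n_R$ is the size of a cover of $\partial D_R$ by cubes on which $\operatorname{osc}B_\theta<\epsilon$. By (A.3), it can be chosen with $\mathbb En_R\le KR^{d-1}$.

Also by (A.3), both integrands in (A.12) have second moments bounded by a constant depending only on $A$ and the problem, for all large $L$. Together with (A.9), this shows that their expected distance from the interval
$$[\iota(\theta,2+\epsilon),\ \iota(\theta,2-2\epsilon)]$$
tends to zero when $L\to\infty$ and then $R\to\infty$. Integrate over $\xi$ using bounded convergence. Since $N_L$ does not depend on $R$, (A.10) and (A.12) give
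$$\mathbb E\Big[\int_{|\xi|\le A}\iota(-H\xi,2+\epsilon)\,d\xi-\omega^dN_L\Big]^+\to0,$$
$$\limsup_{L\to\infty}\mathbb E\big[\omega^dN_L-(1-\epsilon)^{-3d}\kappa\big]^+\le K/A.$$
Lemma 4 gives $\mathbb E[\omega^dN_L]\le K$, so the first relation and (A.10) show that $\kappa<\infty$. Letting $A\to\infty$ and $\epsilon\to0$ proves that $\omega^dN_L\to\kappa$ in probability.

**Step 4: the constant for $d=1$.** Now $B_\theta$ is Brownian motion with drift $\theta$ and variance rate $s=\mathbb E|V|/f_\star$. Following [21], wait until the path rises by $\tau$ above its running minimum. Then wait until it falls by $\tau$ below its subsequent running maximum, and repeat. These cycles are independent and identically distributed, and each contributes one $\tau$-island.

By Taylor's formula [23], the mean time until a fall of $\tau$ is
$$\frac{s}{2\theta^2}\Big(e^{2\theta\tau/s}-1-\frac{2\theta\tau}{s}\Big).$$
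Replacing $\theta$ by $-\theta$ gives the mean time until a rise. The renewal theorem yields
$$\iota(\theta,\tau)=\frac{\theta^2}{2s\sinh^2(\theta\tau/s)} .$$
Since $\int_{\mathbb R}t^2/\sinh^2t\,dt=\pi^2/3$, the integral over $\theta$ is $\pi^2s^2/(6\tau^3)$. Setting $\tau=2$ gives (2).

**Step 5: part (b) and Corollary 1.** The upper bound in (b) follows from Lemma 4. Suppose the lower bound fails. Then, along a subsequence, $M_L(\eta)\le\epsilon_LL^d$ with nonvanishing probability for some $\epsilon_L\to0$. Choose $k_L\to\infty$ with $k_L=o(L^{1/3})$ and $k_L^{3d}\epsilon_L\to0$. Monotonicity and (a) give
$$M_L(\eta)\ge M_L(k_L/L)=(\kappa+o_P(1))L^dk_L^{-3d},$$
which is a contradiction.

For Corollary 1, we may assume $\rho_L\ge L^{-1/4}$. Apply the lower bound of Step 3 with tolerance $1/(L\rho_L)$, integrating only over $2\le|\xi|\le3$. Since $\iota>0$, w.h.p. some island lies entirely farther than $\rho_L$ from $x^\star$. This tolerance eventually exceeds $\eta$, so (I2) gives the claim.

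**Step 6: part (c).** Suppose $\omega\to\infty$. By monotonicity we may assume $\eta\to0$. By Lemma 4, w.h.p. every summit lies within $\rho_0$ of $x^\star$. Since $\rho_0/\ell=O(\omega^{-1/2})$, (A.8) shows that w.h.p. $\operatorname{osc}e_L<\eta$ on this ball. The segment from any summit to $x^\star$ then lies in that summit's island. Islands are disjoint, so $N_L=1$.

Conversely, suppose $\eta\le AL^{-2/3}$ along a subsequence. By monotonicity, take $\eta=AL^{-2/3}$. By Lemma 3, $\eta^{-1}[w_L(x^\star+\ell y)-w_L(x^\star)]$ converges in law to $B(y)-A^3y^\top Hy/2$. Condition (A.11) defines an open set of functions, so the rescaled field satisfies it with nonvanishing probability. It forces one island inside the ball $|x-x^\star|<\ell$ and another outside. $\square$

### A.7. Proof of Theorem 2

We first show that w.h.p., for all $x\in\mathcal X$ and $|i-j|\le\delta L$,
$$|Y_{(i)}(x)-Y_{(j)}(x)|\le K\,\frac{|i-j|+\log L}{L},\qquad \frac1L\sum_{l=1}^L\Lambda(Z_l)\le K. \tag{A.13}$$
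The second bound is the law of large numbers. It makes every order statistic $KL$-Lipschitz in $x$, so it suffices to prove the first on a grid of mesh $L^{-2}$.

At a fixed $x$, the difference $|U_{(i)}-U_{(j)}|$ has the law of $U_{(|i-j|)}$. By the binomial Chernoff bound, it exceeds $K(|i-j|+\log L)/L$ with probability at most $L^{-2d-2}$. These order statistics also lie in $[p-3\delta,p+3\delta]$, where $Q$ is Lipschitz, except with exponentially small probability. A union bound proves (A.13).

Write $\theta_i=Y_{(i)}(x)$, and let $\operatorname{Av}(a,a')$ be the average of $i/\varepsilon-\theta_i$ over $a\le i\le a'$. The max–min formula for isotonic regression [26] states that $v_j=\max_{a\le j}\min_{a'\ge j}\operatorname{Av}(a,a')$. Hence
$$\min_{a'\ge j}\operatorname{Av}(j,a')\le v_j\le\max_{a\le j}\operatorname{Av}(a,j).$$
By (1), it follows that
$$|\hat u_{L,\varepsilon}(x)-\theta_j|\le\max_J\frac1{|J|}\sum_{i\in J}\Big(|\theta_i-\theta_j|-\frac{|i-j|}{\varepsilon}\Big),$$
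where $J$ ranges over the integer intervals with endpoint $j$.

If $|J|=n+1$, the average of $|i-j|$ is $n/2$. The average of $|\theta_i-\theta_j|$ is at most $K_1(n+\log L)/L$ for a fixed $K_1$. This follows from the first bound in (A.13) when $n\le\delta L$, and from the second otherwise. The term with $n=0$ is zero, so
$$\|\hat u_{L,\varepsilon}-\hat u_L\|_\infty\le\max_{n\ge1}\Big[K_1\frac{n+\log L}{L}-\frac n{2\varepsilon}\Big]^+ .$$
The right side vanishes if $\varepsilon\le L/(4K_1\log L)$, which proves (a). It is at most $K_1\log L/L$ if $\varepsilon\le L/(2K_1)$. Theorem 1(a) with $\eta=2K_1\log L/L$ then proves (b).

For (c), the entries of $s_\varepsilon(\theta)$ have the same mean as those of $\theta$. By (1), their adjacent gaps lie in $[0,1/\varepsilon]$. Every entry is therefore within $L/\varepsilon$ of that mean. $\square$

### A.8. Proof of Theorem 3

Write $\tilde u=\tilde u_{L,b}$.

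**(a)** Since $|\tilde u-\hat u_L|\le b$ and $\|\hat u_L-u\|_\infty=O_P(L^{-1/2})$, w.h.p. $\|\tilde u-u\|_\infty\le2b$. We work in the tube $\{(x,c):x\in\mathcal X,\ |c-u(x)|\le3b\}$ and let $\partial^i$ denote derivatives of order $i$ in $(x,c)$.

We have $\mathbb E\tilde F(x,c)=\int F(x,c-bs)\Gamma'(s)\,ds$. Because $\Gamma'$ is even, $\mathbb E\tilde F-F$ and its first two derivatives are $O(b^2)$.

Let $\Delta=\tilde F-\mathbb E\tilde F$. For $1\le i\le3$, the $i$th derivatives of $\Gamma((c-Y)/b)$ are bounded by $Kb^{-i}\Lambda^i\,\mathbb I\{|Y-c|\le b\}$. By (A.1), Rosenthal's inequality and $Lb\ge1$, we get $\|\partial^i\Delta\|_q\le Kb^{-i}\sqrt{b/L}$ at each point. For $q>d+1$, Morrey's inequality on a cube $D\subset\mathbb R^{d+1}$ of side $b$ gives
$$\Big\|\sup_D|\partial^i\Delta|\Big\|_q\le Kb^{-i}\sqrt{b/L},\qquad i=1,2. \tag{A.14}$$

Let $\gamma_L$ be the supremum over the tube of $|\partial^1\Delta(x,c)|/\max\{b,|x-x^\star|\}$. The part of the tube with $|x-x^\star|\le2^sb$ is covered by $K2^{sd}$ cubes of side $b$. Hence
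$$\mathbb E\gamma_L^q\le K\sum_{s\ge0}2^{sd}(2^sb)^{-q}(Lb)^{-q/2}\le K(Lb^3)^{-q/2}\to0 .$$
In particular, w.h.p. $\partial_c\tilde F$ is bounded below by a positive constant on the tube. The implicit function theorem then shows that $\tilde u$ is smooth. Comparing its gradient with $\nabla u=-\nabla_xF/\partial_cF$ gives
$$|\nabla\tilde u(x)-\nabla u(x)|\le K\big(\gamma_L\max\{b,|x-x^\star|\}+b^2+|\tilde u(x)-u(x)|\big). \tag{A.15}$$

Strong concavity gives $\nabla u(x)\cdot(x^\star-x)\ge\lambda|x-x^\star|^2$. By (A.15), there is a constant $A$ such that w.h.p. $x^\star-x$ is a strict ascent direction of $\tilde u$ whenever $|x-x^\star|\ge Ab$.

On the ball $|x-x^\star|\le Ab$, (A.14) gives $\partial^2\Delta=O_P((Lb^3)^{-1/2})$ uniformly. Differentiating implicitly once more yields $\nabla^2\tilde u=-H+o_P(1)$ there. Thus w.h.p. $\tilde u$ is $\lambda/2$-strongly concave on a ball containing all its stationary points, and its global maximizer is the only one.

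For the rate, $\tilde F(x^\star,u(x^\star))-p=O_P(L^{-1/2}+b^2)$. The lower bound on $\partial_c\tilde F$ gives the same order for $\tilde u(x^\star)-u(x^\star)$. By (A.15),
$$|\tilde x-x^\star|\le\frac2\lambda|\nabla\tilde u(x^\star)|=O_P\big((Lb)^{-1/2}+b^2\big).$$

**(b)** Let $t_L=b^2+\sqrt{b\log L/L}$, so that $\log L/L\le t_L\to0$. Let $F_L(x,\cdot)$ be the empirical distribution function of the scenarios. The difference $\tilde F-F_L$ is an average of independent terms bounded by one, with mean $O(b^2)$ and variance $O(b)$. By Bernstein's inequality and a union bound, w.h.p. $|\tilde F-F_L|\le Kt_L$ for all $x$ in a grid of mesh $L^{-2}$ and all $c\in L^{-1}\mathbb Z$ with $|c-u(x)|\le\delta_0/2$.

With $n=\lceil KLt_L\rceil+2$, monotonicity in $c$ gives, at each grid point,
$$Y_{(j-n)}(x)-1/L\le\tilde u(x)\le Y_{(j+n)}(x)+1/L .$$
By (A.13), $|\tilde u-\hat u_L|\le Kt_L$ on the grid. Both estimators are monotone and translation equivariant in the scenario values, so both are $KL$-Lipschitz in $x$. The bound therefore extends to $\mathcal X$.

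**(c)** In this range $b^2\le\sqrt{b/L}$. By (b), w.h.p. $\tilde u$ is strictly within $\eta=K\sqrt{b\log L/L}$ of $\hat u_L$. This tolerance satisfies $L\eta\to\infty$ and $L^2\eta^3=K^3(Lb^3\log^3L)^{1/2}\to0$. Theorem 1(a) gives the stated count. $\square$
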